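# Never Penalize a Success: Minimax Rates for Monotone Player Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A player's rating should not fall when one of their misses is changed to a success, and it should not rise when the same change is made for a rival. We determine the cost of this monotonicity requirement for the three causal evaluation metrics of Susmann and D'Alessandro (2026). We consider $n$ independent attempts by a fixed number of players. Covariates have a positive $\gamma$-Hölder density on the $d$-dimensional torus. Propensity scores and outcome regressions are $s$-Hölder with $s\le\min(\gamma,d/4)$, and propensity scores are at least $\epsilon$, where $1/\epsilon$ is not an integer. The minimax absolute error over all monotone estimators, linear or not, then has exact order
$$n^{-2s(J+1)/(Jd+4s)}+n^{-(s+\gamma)/d}.$$
Here $J=\lfloor1/\epsilon\rfloor$ for direct standardization, $J=\lfloor1/\epsilon\rfloor+1$ for performance above random replacement, and $J$ is an explicit number in $[1,2)$ for indirect standardization. The positivity constant therefore enters the exponent of the rate. For $s<d/4$ and three or more players, monotonicity costs a power of $n$ for the first two metrics. At $s=d/4$, monotone estimators attain the root-$n$ rate for all three.

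## 1 Introduction

A raw field goal percentage has a property that players and fans take for granted: making a kick never hurts the kicker. Risk-adjusted ratings need not have it. When outcomes are used to fit an adjustment model, one additional success changes the fitted difficulty of other attempts, and the net effect on a rating can have either sign. The same concern arises in healthcare provider profiling, where a hospital should not be marked down because one more of its patients survived.

Susmann and D'Alessandro (2026) define player evaluation metrics through hypothetical reassignments of attempts to players. They study direct standardization, indirect standardization, and a new metric, performance above random replacement. They favor targeted estimators partly because these respect the range of the parameter. Each of their estimands also respects an order: it increases with the focal player's success probabilities and does not increase with anyone else's. We ask how accurate an estimator can be if it must respect this order too.

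Their asymptotic normality theorem requires nuisance errors of order $o_P(n^{-1/4})$. For $s$-Hölder functions of $d$ covariates, this means $s>d/2$. Higher-order methods can improve on such first-order guarantees. We find how far the improvement can go while ratings remain monotone. In the model of Section 2, the root-$n$ rate survives down to $s=d/4$. Below that threshold, and with a sufficiently smooth covariate density, the three metrics have three different rates. Random replacement, whose interpretation lies between the other two, is the hardest to estimate.

**Prior work.** Susmann et al. (2025) give efficient first-order estimators for direct and indirect standardization. The low-smoothness theory of such functionals is due to Robins et al. (2008, 2009, 2017). For the mean of an outcome missing at random, which is the direct standardization parameter, they prove the lower bound $n^{-4s/(d+4s)}$ for $s<d/4$ and attain it under a smoothness condition on the design density. This exponent does not involve the positivity constant, and their estimators are not required to be monotone.

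Roessler et al. (2021) and McClean et al. (2025) study order properties of evaluation metrics as population parameters. Our requirement concerns the estimator in every sample. For linear estimators it amounts to a sign constraint on the weights, which is familiar from balancing methods (Zubizarreta, 2015). Arbour et al. (2026) give error bounds describing the trade-off involved in relaxing that constraint. We are not aware of an earlier lower bound that separates nonlinear monotone estimators of these functionals from unrestricted ones.

Several of our tools have antecedents. The lower bound combines cellwise priors, as in Robins et al. (2009), with stochastic domination. It is similar in spirit to the finding of Moitra et al. (2016) that helpful changes to a graph can make community detection harder. The upper bound uses product estimators of the kind studied in nonnegative unbiased estimation (Keane and O'Brien, 1994; Jacob and Thiery, 2015). It also uses separate folds for separate factors (Newey and Robins, 2018) and a multiresolution treatment of cubic terms (Kerkyacharian and Picard, 1996; Robins et al., 2008).

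**Contributions.** Under the smoothness and positivity assumptions of Section 2, we prove a lower bound for every monotone estimator of each of the three metrics. We construct monotone estimators that match these bounds without logarithmic factors. We then identify cases in which the constraint costs a power of the sample size.

## 2 Monotone Evaluation Metrics

We observe $n$ independent copies of $Z=(X,A,Y)$. The covariate $X$ takes values in the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, the player $A$ in $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, and the outcome $Y$ in $\{0,1\}$. Let $f$ be the density of $X$, and write
$$\pi_b(x)=\mathsf P(A=b\mid X=x),\qquad \mu_b(x)=\mathsf E[Y\mid A=b,X=x].$$
For $\mathcal S\subset\mathcal A$, put $\pi_{\mathcal S}=\sum_{b\in\mathcal S}\pi_b$.

Fix a focal player $a$. We study the three metrics reported by Susmann and D'Alessandro, in their identified form. Conditional exchangeability gives them a causal meaning and plays no other role here.

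- **Direct standardization.** The success rate of player $a$ on the league's attempts is $\psi_a^{\mathsf{direct}}=\mathsf E[\mu_a(X)]$.
- **Indirect standardization.** The contrast with the players who usually take similar attempts is $\Delta_a^{\mathsf{indirect}}=\mathsf E[\mu_a(X)-\sum_b\pi_b(X)\mu_b(X)\mid A=a]$.
- **Performance above random replacement.** The contrast with a uniformly chosen player is $\Delta_a^{\mathsf{rand}}=\mathsf E[\mu_a(X)-m^{-1}\sum_b\mu_b(X)\mid A=a]$.

We write $\theta$ for any of the three.

**Definition.** An estimator $\hat\theta$ is *monotone* if, for every value of the design $(X_i,A_i)_{i\le n}$, it is nondecreasing in each $Y_i$ with $A_i=a$ and nonincreasing in each $Y_i$ with $A_i\ne a$.

A monotone estimator may be nonlinear in the outcomes, and its dependence on the design is unrestricted.

Let $\|v\|_{C^s}$ be the largest of the supremum norms of the derivatives of $v$ of order below $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of its derivatives of order $\lceil s\rceil-1$. Fix $L\ge2$ and $0<s\le\gamma$. Fix also $0<\epsilon<1/m$ such that $1/\epsilon$ is not an integer. The model $\mathcal M$ consists of the laws satisfying the following conditions.

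- **A1. Covariate density.** $\|f\|_{C^\gamma}\le L$ and $f\ge1/L$.
- **A2. Smoothness.** $\|\pi_b\|_{C^s}\le L$ and $\|\mu_b\|_{C^s}\le L$ for all $b$.
- **A3. Positivity.** $\pi_b\ge\epsilon$ for all $b$.

Let $\mathcal M_{\mathsf{unif}}$ be the submodel with $f\equiv1$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,m,s,\gamma,L,\epsilon)$. All bounds are for sufficiently large $n$.

## 3 Minimax Theory

For real $J\ge1$, define
$$T_J=n^{-(J+1)/(Jd+4s)},\qquad r_J=T_J^{2s}=n^{-2s(J+1)/(Jd+4s)}.$$
When $s\le d/4$,
$$nT_J^d\le1,\qquad r_J^2=n^{-1}(nT_J^d)^{-J}.\tag{1}$$
The classical rate is $r_1=n^{-4s/(d+4s)}$. For $s<d/4$, each increase in $J$ makes $r_J$ slower by a power of $n$. At $s=d/4$, every $r_J$ equals $n^{-1/2}$.

Each metric has its own index $J_\theta$.

| Metric $\theta$ | Index $J_\theta$ |
|---|---|
| $\psi_a^{\mathsf{direct}}$ | $\lfloor1/\epsilon\rfloor$ |
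| $\Delta_a^{\mathsf{indirect}}$ | $\max\left\{1,\ \dfrac{2s(d+2)}{d+s(d+4)}\right\}$ |
| $\Delta_a^{\mathsf{rand}}$ | $\lfloor1/\epsilon\rfloor+1$ |

The direct index is at least $m$, and the random replacement index is at least $m+1$. The indirect index equals one for $s\le1$. For $s>1$ it lies strictly between one and two, and
$$r_{J_\theta}=r_2\,(nT_2^d)^{2/(d+4)}=n^{-\frac{3sd+8s+d}{(d+2s)(d+4)}}.\tag{2}$$

We first explain informally why $\epsilon$ appears. Divide the covariate space into small cells. Suppose player $a$ takes about a fraction $p$ of the attempts in each cell, and slightly more in cells where they perform well. If a cell contains $\ell$ attempts, $\ell_a$ of them by $a$, then the posterior mean of $\mu_a$ moves in proportion to $\ell_a/p-\ell$.

This quantity is positive in every cell that contains an attempt by $a$ and has fewer than $1/p$ attempts in total. In all these cells, favorable usage makes the player look better. An unrestricted estimator can cancel the effect by giving opposite signs to cells with one attempt and cells with two. A monotone estimator must rely on the much rarer cells with at least $1/p$ attempts.

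**Theorem 1 (Lower bound).** *Let $s\le d/4$, and let $\theta$ be any of the three metrics in the model of Section 2. Every monotone estimator satisfies*
$$\sup_{\mathsf P\in\mathcal M_{\mathsf{unif}}}\mathsf E_{\mathsf P}|\hat\theta-\theta|\gtrsim r_{J_\theta},\qquad
\sup_{\mathsf P\in\mathcal M}\mathsf E_{\mathsf P}|\hat\theta-\theta|\gtrsim r_{J_\theta}+n^{-(s+\gamma)/d}.$$

The proof is in Appendix A. For direct standardization it uses only monotonicity in the focal player's outcomes. For the two contrasts it uses only monotonicity in the outcomes of one rival.

## 4 Estimation

Each metric is a signed combination of weighted outcome means:
$$\begin{aligned}
\psi_a^{\mathsf{direct}}&=\mathsf E[\mathsf 1(A=a)Y/\pi_a],\\
\mathsf P(A=a)\,\Delta_a^{\mathsf{indirect}}&=\mathsf E[\mathsf 1(A=a)Y(1-\pi_a)]-\mathsf E[\mathsf 1(A\ne a)Y\pi_a],\\
\mathsf P(A=a)\,\Delta_a^{\mathsf{rand}}&=\tfrac{m-1}{m}\mathsf E[\mathsf 1(A=a)Y]-\tfrac1m\sum_{b\ne a}\mathsf E[\mathsf 1(A=b)Y\pi_a/\pi_b].
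\end{aligned}\tag{3}$$
Every nonconstant weight has the form $w=\pi_{\mathcal N}/\pi_{\mathcal D}$ for sets of players $\mathcal N$ and $\mathcal D$. We estimate $w$ by a function $\hat W$ built from the design alone, and replace the expectations in (3) by averages over a separate fold. We estimate $\mathsf P(A=a)$ by its empirical frequency, truncated below at $\epsilon$. The resulting estimator is monotone whenever every $\hat W$ is nonnegative.

### 4.1 Signed Weights

We first record a benchmark without the constraint. It is a version of the second-order theory of Robins et al. (2008, 2009, 2017). Appendix B.4 gives a short proof for our model.

**Proposition 2 (Unrestricted estimators).** *Let $s\le d/4$. For each metric, some estimator has maximal absolute risk $O(r_2)$ over $\mathcal M$, and every estimator has maximal risk at least of order $r_1$ over $\mathcal M_{\mathsf{unif}}$. For $\Delta_a^{\mathsf{indirect}}$, the order $r_1$ is attained over $\mathcal M_{\mathsf{unif}}$.*

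### 4.2 Nonnegative Weights

A second-order estimator multiplies a pilot weight by a local correction $1+\hat q$. At the relevant bandwidths most neighborhoods are empty. When $\hat q$ is appreciable it is therefore large, and it may be negative.

We divide the correction among $J$ independent factors. Each factor carries a fraction $1/J$ of the correction, and its constant term is replaced by a local count of attempts. For $J$ large enough in terms of $\epsilon$, every attempt contributes a nonnegative amount to each factor. The product introduces a quadratic bias, which we remove with one more factor taking values in $[0,2]$.

For indirect standardization, one factor suffices if the smoothing kernel is nonnegative. Such kernels are optimal only for $s\le1$. For $s>1$ we mix the one-factor weight with a small multiple of a two-factor weight, which produces the rate (2).

**Theorem 3 (Matching upper bound).** *Let $s\le d/4$. For each of the three metrics in the model of Section 2, there is a monotone estimator, linear in the outcomes, such that*
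$$\sup_{\mathsf P\in\mathcal M}\mathsf E_{\mathsf P}|\hat\theta-\theta|\lesssim r_{J_\theta}+n^{-(s+\gamma)/d}.$$
*Over $\mathcal M_{\mathsf{unif}}$, the order $r_{J_\theta}$ is attained.*

The proof is in Appendix B. Averaging over permutations of the data, or truncating to the range of $\theta$, preserves monotonicity and does not increase the risk. Since Hölder classes are nested, the case $s=d/4$ also gives a monotone root-$n$ estimator for every $s>d/4$.

Comparing the three results gives the cost of the constraint.

**Corollary 4.** *Let $s<d/4$. Over either $\mathcal M$ or $\mathcal M_{\mathsf{unif}}$, the monotone minimax risk exceeds the unrestricted one by a power of $n$ for $\Delta_a^{\mathsf{rand}}$, and for $\psi_a^{\mathsf{direct}}$ when $m\ge3$. For $\Delta_a^{\mathsf{indirect}}$ over $\mathcal M_{\mathsf{unif}}$, this happens if and only if $s>1$.*

## 5 Discussion

Indirect standardization is usually recommended for its tolerance of poor overlap. Our results give it a second advantage, which persists under strong positivity: its monotone minimax exponent does not deteriorate with the number of players.

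For illustration, the baseball study of Susmann and D'Alessandro has 84 batters and six continuous pitcher covariates. Consider an idealized version with $m=84$, $d=6$, $s=1$ and uniform covariates. The monotone exponent is $0.4$ for the indirect contrast and below $0.335$ for the other two metrics. Without monotonicity, all three exponents are at least $0.375$. These comparisons are asymptotic, with constants depending on $m$ and $\epsilon$, and do not quantify the error in a single season.

Our estimators use knowledge of the model constants, and we establish rates but no limiting distributions. We have not treated integer values of $1/\epsilon$, unequal smoothness of $\pi$ and $\mu$, or densities rougher than these functions.

## Appendix A: Proof of Theorem 1

Let $c=a$ for direct standardization, and let $c$ be a fixed rival for the contrasts. All laws below have $\mu_b\equiv1/2$ for $b\ne c$. Put $\chi=\theta-1/2$ for direct standardization and $\chi=-\theta$ for the contrasts. A monotone estimator of $\theta$ gives an estimator $\hat\chi$ that is nondecreasing in the outcomes of player $c$.

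Suppose $f\pi_b=g_b/\int g_{\mathcal A}$, where $g_{\mathcal S}=\sum_{b\in\mathcal S}g_b$. Then
$$\chi=C_0\,\frac{\int (g_cg_{\mathcal N}/g_{\mathcal D})(\mu_c-1/2)}{\int g_{\mathcal N}}.\tag{4}$$
For the direct, indirect and random replacement metrics, respectively, $(\mathcal N,\mathcal D,C_0)$ equals $(\mathcal A,\{c\},1)$, $(\{a\},\mathcal A,1)$ and $(\{a\},\{c\},1/m)$.

### A.1 Two priors

Choose $p_c$ with $\epsilon<p_c<1/\lfloor1/\epsilon\rfloor$, which is possible because $1/\epsilon$ is not an integer. For $b\ne c$ put $p_b=(1-p_c)/(m-1)$. Since $p_c<1/m$, these also exceed $\epsilon$.

Partition $\mathbb T$ into cubes of side $T$, with $1/T$ an integer, and use local coordinates $x\in[0,1]^d$ in each cell. Fix smooth functions $\omega\not\equiv0$ and $\tilde\omega$, with values in $[0,1]$ and compact support in $(0,1)^d$, such that $\tilde\omega=1$ on the support of $\omega$. Define
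$$\varphi(x)=d^{-1/2}(\cos x_j,\sin x_j)_{j\le d}\in\mathbb R^{2d},\qquad R(x,y)=\tilde\omega(y)\langle\varphi(x),\varphi(y)\rangle.$$
Since $0\le\cos t\le1-t^2/3$ on $[-1,1]$,
$$0\le R(x,y)\le1-\frac{|x-y|^2}{3d},\qquad R(x,x)=1\ \text{ if }\omega(x)>0.\tag{5}$$

Independently in each cell, draw $\xi$ uniformly from $\{\pm1\}^{2d}$. Under the prior $\Pi_0$ set $\zeta=\xi$. Under $\Pi_1$ let $\zeta$ be an independent copy of $\xi$. With $\Gamma_\xi=\tilde\omega\langle\xi,\varphi\rangle$, define under $\Pi_\iota$
$$g_b=p_b(1+\delta'u_b\Gamma_\xi),\qquad
\mu_c=\tfrac12+\delta\omega\{\langle\zeta,\varphi\rangle+\iota\delta'(\kappa+\rho)\}.$$
Here the $u_b$ are constants, and
$$u_{\mathcal S}=\frac{\sum_{b\in\mathcal S}p_bu_b}{p_{\mathcal S}},\qquad p_{\mathcal S}=\sum_{b\in\mathcal S}p_b,\qquad \kappa=u_c+u_{\mathcal N}-u_{\mathcal D}.$$

We take $\delta=\alpha T^s$ for a small constant $\alpha\le1$, and use one of two specifications.

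- **Uniform density.** Take $u_c=1/p_c-1$, $u_b=-1$ for $b\ne c$, and $\delta'=\delta$. Then $u_{\mathcal A}=0$ and $f\equiv1$.
- **Varying density.** Take $u_c=1$, $u_b=0$ for $b\ne c$, and $\delta'=\alpha T^\gamma$.

The perturbations vanish near cell boundaries and have the relevant Hölder norms $O(\alpha)$. For small $\alpha$, the laws therefore belong to $\mathcal M_{\mathsf{unif}}$ and $\mathcal M$, respectively. The constants $C$ below do not depend on $\alpha$. Our choices of $T$ and of the bounded positive number $\rho$ will satisfy
$$\lambda:=2nT^d\le1,\qquad \delta'\le\delta=o(\rho),\qquad T^{d/2}=o(\rho\delta').\tag{6}$$

To compare the targets, expand
$$g_cg_{\mathcal N}/g_{\mathcal D}=(p_cp_{\mathcal N}/p_{\mathcal D})\{1+\delta'\kappa\Gamma_\xi+O(\delta'^2)\}.$$
The integral in the numerator of (4) is an average of $T^{-d}$ independent terms of size $O(\delta)$. Its standard deviation is $O(\delta T^{d/2})$, and by (5) its mean under $\Pi_\iota$ is
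$$(p_cp_{\mathcal N}/p_{\mathcal D})\,\delta\delta'\Big\{(\kappa+\iota\rho)\int\omega+O(\delta')\Big\}.$$
The denominator is $p_{\mathcal N}+O(\delta')$. Hence, for a constant $C_*>0$,
$$\chi=C_*\delta\delta'\{\kappa+\iota\rho+o_P(\rho)\}\quad\text{under }\Pi_\iota.\tag{7}$$
The target is larger under $\Pi_1$. We show next that in almost all cells the outcomes are stochastically larger under $\Pi_0$.

### A.2 Stochastic domination

Generate a Poisson process on $\mathbb T\times\mathcal A$ with intensity $2ng_b(x)\,dx$, and attach outcomes with means $\mu_b(x)$. With probability $1-o(1)$, uniformly in the parameters, it has at least $n$ points. On that event, $n$ of its points selected in uniformly random order form an independent sample from the corresponding law.

Put $t_*=C_*\delta\delta'(\kappa+\rho/2)$. Let $\phi$ be the probability, over this selection, that $\hat\chi>t_*$. Set $\phi=0$ if there are fewer than $n$ points. Then $\phi\in[0,1]$ is nondecreasing in the outcomes of $c$.

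The design has the same law under both priors. Given the design, the cells are independent. Consider a cell containing $\ell\ge1$ points $(x_j,A_j)$. The posterior density of $\xi$ relative to its prior is proportional to
$$\exp\Big(-\lambda\delta'u_{\mathcal A}\int\Gamma_\xi\Big)\prod_{j\le\ell}\{1+\delta'u_{A_j}\Gamma_\xi(x_j)\}.$$
Its normalizing constant is $1+O(C^\ell\delta'^2)$ and is at least $2^{-\ell-1}$. The posterior density is therefore
$$1+\delta'\Big\{\sum_ju_{A_j}\Gamma_\xi(x_j)-\lambda u_{\mathcal A}\int\Gamma_\xi\Big\}+O(C^\ell\delta'^2).\tag{8}$$

Call point $i$ *active* if $A_i=c$ and $\omega(x_i)>0$. All other outcomes are independent fair coins under both priors. For a set $I$ of active points, let $S_I=\prod_{i\in I}(2Y_i-1)$. Let $e_I$ be the conditional mean of $S_I$ under $\Pi_0$ minus its conditional mean under $\Pi_1$. By (8),
$$e_{\{i\}}=2\delta\delta'\omega(x_i)\{\beta_i-\rho+O(C^\ell\delta')\},\tag{9}$$
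where
$$\beta_i=\sum_ju_{A_j}R(x_i,x_j)-\lambda u_{\mathcal A}\int R(x_i,y)\,dy-\kappa.$$
Under either prior, the conditional mean of $S_I$ equals
$$(2\delta)^{|I|}\prod_{i\in I}\omega(x_i)\,\Big\{\mathsf E\prod_{i\in I}\langle\zeta,\varphi(x_i)\rangle+O(C^\ell\delta')\Big\},$$
where the expectation is over uniform $\zeta$. Thus
$$|e_I|\le C^\ell\delta^2\delta'\min_{i\in I}\omega(x_i)\qquad(|I|\ge2).\tag{10}$$

Write a nondecreasing function of the active outcomes as $h=\sum_Ih_IS_I$. Its discrete derivative $\sum_{I\ni i}h_IS_{I\setminus\{i\}}$ is nonnegative and has mean $h_{\{i\}}$ under fair coins. It follows that $|h_I|\le h_{\{i\}}$ whenever $i\in I$. By (9) and (10), for some constant $C_1>1$,
$$\sum_Ih_Ie_I\ \ge\ \sum_ih_{\{i\}}\Big(e_{\{i\}}-\sum_{I\ni i,\,|I|\ge2}|e_I|\Big)\ \ge\ 2\delta\delta'\sum_ih_{\{i\}}\omega(x_i)(\beta_i-\rho-C_1^\ell\delta).$$
Call a cell *good* if $C_1^\ell\delta\le\rho$ and $\beta_i\ge2\rho$ at every active point, and *bad* otherwise. In a good cell, every nondecreasing function has at least as large a conditional mean under $\Pi_0$ as under $\Pi_1$.

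In any cell, each pattern of active outcomes has probability at least $4^{-\ell}$, and its two probabilities differ by at most $\max_I|e_I|$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\mathrm{KL}\le C^\ell(\delta\delta')^2\Big\{\delta^2+\max_{i\text{ active}}(\beta_i-\rho)^2\Big\}.\tag{11}$$

Now change the conditional outcome law from $\Pi_1$ to $\Pi_0$ one good cell at a time. No such change decreases the mean of $\phi$. Pinsker's inequality for the remaining cells, followed by Jensen's inequality over the design, gives
$$\mathsf E_1\phi-\mathsf E_0\phi\le\sqrt{\mathcal K},\qquad \mathcal K=T^{-d}\,\mathsf E[\mathrm{KL}\cdot\mathsf 1(\text{the cell is bad})].$$
If $\mathcal K\le1/4$, then in the original experiment
$$\Pi_0(\hat\chi>t_*)+\Pi_1(\hat\chi\le t_*)\ge1/2-o(1).$$
By (7), the maximal risk is then at least of order $\rho\delta\delta'$.

Finally, a cell has $\ell$ points with probability at most $(2\lambda)^\ell/\ell!$, and $|\beta_i|\le C\ell$. For an integer $J$, cells with more than $J$ points therefore contribute to $\mathcal K$ at most
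$$T^{-d}(\delta\delta')^2\sum_{\ell>J}\frac{(C\lambda)^\ell}{\ell!}\le Cn\lambda^J(\delta\delta')^2.\tag{12}$$

### A.3 Choice of parameters

*Integer indices.* Use the uniform specification. By (5),
$$\beta_i\ge\nu-\sum_{j\ne i}R(x_i,x_j),\qquad \nu=u_{\mathcal D}-u_{\mathcal N}.\tag{13}$$
For the direct, indirect and random replacement metrics, $\nu$ equals $1/p_c-1$, $1$ and $1/p_c$. Thus $J=\lceil\nu\rceil$ equals $\lfloor1/\epsilon\rfloor$, $1$ and $\lfloor1/\epsilon\rfloor+1$.

Take $T=1/\lceil2/T_J\rceil$ and $\rho=(\nu-J+1)/2>0$. Then (6) holds, and every cell with at most $J$ points is good. By (1) and (12), $\mathcal K\le C\alpha^4$, which is at most $1/4$ for small $\alpha$. The risk is at least of order $\delta^2\asymp r_J$.

*Indirect standardization with $s>1$.* Use the uniform specification with $T=1/\lceil2/T_2\rceil$ and $\rho=\lambda^{2/(d+4)}/4$. Then
$$\delta\asymp n^{-3s/(2d+4s)},\qquad \rho\asymp n^{-\frac{2(d-4s)}{(d+4)(2d+4s)}}.$$
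Since $3s>2$, we have $\delta=o(\rho)$. Also $T^{d/2}\le T^{2s}=o(\rho\delta)$, so (6) holds.

Cells with one point are good. Cells with two points, both belonging to $c$, have $\beta_i\ge1$ and are also good. A bad cell with two points therefore has exactly one active point. By (5) and (13), that point satisfies
$$|x_1-x_2|^2/(3d)\le\beta_i<2\rho.$$
The locations are uniform, so this event has probability $O(\lambda^2\rho^{d/2})$. On it, (11) gives $\mathrm{KL}\le C\delta^4\rho^2$. Adding (12) with $J=2$,
$$\mathcal K\le Cn\delta^4\{\lambda\rho^{(d+4)/2}+\lambda^2\}\le C\alpha^4.$$
For small $\alpha$, the risk is at least of order $\rho\delta^2$, which is (2).

*The density term.* We may assume $\gamma<d/2$, since otherwise $n^{-(s+\gamma)/d}\le n^{-1/2}\le r_{J_\theta}$. Use the varying specification. Now $\beta_i\ge1-\kappa-\lambda$. For the three metrics, $1-\kappa$ equals $1-p_c$, $p_c$ and $1$, each of which is at least $p_c$.

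Choose $T\asymp n^{-1/d}$ with $\lambda\le p_c/2$, and put $\rho=p_c/4$. Then (6) holds. A cell is bad only if $C_1^\ell\delta>\rho$, which requires $\ell\gtrsim\log n$. The factorial on the left of (12) gives $\mathcal K\to0$. The risk is at least of order $\delta\delta'\asymp n^{-(s+\gamma)/d}$. ∎

## Appendix B: Construction of the Estimators

We may assume $\gamma\le d/2$, enlarging $L$ if necessary, because the density term is already negligible at $\gamma=d/2$. That case also covers $\mathcal M_{\mathsf{unif}}$. Split the data into a fixed, sufficiently large number of folds of size $n'\asymp n$.

### B.1 Preliminaries

Let $K$ be an even Schwartz function whose Fourier transform equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Let $B$ be the standard Gaussian density. For $t\le1$, write $K_t$ and $B_t$ for the periodizations of $t^{-d}K(\cdot/t)$ and $t^{-d}B(\cdot/t)$. Their $L^1$ norms are bounded and their supremum norms are $O(t^{-d})$. We use the same symbol for a kernel and for convolution with it.

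Products, reciprocals of functions bounded below, and convolutions with $L^1$-bounded kernels all preserve boundedness in $C^s$. For $\beta\in\{s,\gamma\}$,
$$\|u-K_tu\|_\infty\lesssim t^\beta\|u\|_{C^\beta},\qquad
\Big|\int(u-K_tu)v\Big|\lesssim t^{\beta+s}\|u\|_{C^\beta}\|v\|_{C^s}.\tag{14}$$
The first bound is Taylor's theorem, since all moments of $K$ of positive order vanish. The second follows because $u-K_tu$ is orthogonal to $K_{2t}v$.

Put $H=n^{-1/(d+2s)}$, so that
$$(nH^d)^{-1}=H^{2s},\qquad H^{3/2}=T_2,\qquad H^{3s}=r_2.$$
On one fold, estimate each $f\pi_b$ with the kernel $K_H$. By (14) and Rosenthal's inequality, the fourth moment of the $L^4$ error is $O(H^{4s})$. Choose $(\hat f,\hat\pi)$ satisfying A1–A3 whose products $\hat f\hat\pi_b$ minimize, to within $H^s$, the $L^4$ distance to these estimates. By the triangle inequality and $\hat f\ge1/L$, the bounded quantity
$$\eta=H^s+\|\hat f-f\|_4+\sum_b\|\hat\pi_b-\pi_b\|_4$$
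satisfies $\mathsf E\eta^3\lesssim r_2$.

From now on, expectations are conditional on this pilot unless stated otherwise. For a random function $u$, define
$$[u]=\sup_{\|v\|_{C^s}\le1}\mathsf E\Big|\int uv\Big|,$$
where $v$ is nonrandom. Multiplying $u$ by a nonrandom function bounded in $C^s$ increases $[u]$ by at most a constant factor.

Each expectation in (3) has the form $\int wv$, where $v=f\sum_{b\in\mathcal S}\pi_b\mu_b$ is bounded in $C^s$. Given $\hat W$, its estimate on a fresh fold has mean $\int\hat Wv$ and variance $O(\|\hat W\|_2^2/n)$. Estimating $\mathsf P(A=a)$ adds an error of order $n^{-1/2}$. To attain a rate $r\gtrsim n^{-1/2}$, it therefore suffices to show, after averaging over the pilot, that
$$[\hat W-w]\lesssim r,\qquad \mathsf E\|\hat W\|_2^2\lesssim nr^2.\tag{15}$$

### B.2 Two lemmas

Write $\bar r=n^{-(s+\gamma)/d}$. The first lemma reweights the design to be nearly uniform, using only nonnegative weights.

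**Lemma 5.** *From the designs of two folds one can construct a nonnegative random measure $\mathbb M$ on $\mathbb T\times\mathcal A$ such that, for every bounded $\varphi$,*
$$\mathsf E\,\mathbb M(\varphi)=\int(1+\tau)\sum_b\pi_b\varphi(\cdot,b),\qquad \operatorname{Var}\mathbb M(\varphi)\lesssim n^{-1}\sum_b\|\varphi(\cdot,b)\|_2^2.$$
*The nonrandom function $\tau$ satisfies $\|\tau\|_{C^s}\lesssim1$, $\|\tau\|_\infty\lesssim n^{-\gamma/d}$ and $[\tau]\lesssim\bar r$.*

*Proof.* For $0\le t\le\log^2n$, put $S_t=\{C_2(1+t)/n'\}^{1/d}$ and $f_t=K_{S_t}f$. On the first fold define
$$F_t(x)=\prod_{i=1}^{n'}\{1-tK_{S_t}(x-X_i)/n'\},\qquad F=\int_0^{\log^2n}F_t\,dt.$$
For $C_2$ large, every factor is nonnegative. On the second fold set $\mathbb M(\varphi)=n'^{-1}\sum_iF(X_i)\varphi(X_i,A_i)$.

The mean formula holds with $1+\tau=f\int_0^{\log^2n}(1-tf_t/n')^{n'}dt$. We have $f_t\ge3/(4L)$, so the integrand has $C^s$ norm $O((1+t)^{s+1}e^{-t/(2L)})$. This bounds $\|\tau\|_{C^s}$. Moreover,
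$$(1-tf_t/n')^{n'}=e^{-tf}\{1+t(f-f_t)+O(t^2S_t^{2\gamma}+t^2/n)\}.$$
Since $\gamma\le d/2$, it follows that, uniformly on $\mathbb T$,
$$\tau=\int_0^{\log^2n}tfe^{-tf}(f-f_t)\,dt+O(n^{-2\gamma/d}).$$
Apply (14) under the integral, taking $fe^{-tf}v$ as the test function in its second part. The exponential decay in $t$ gives the other two bounds on $\tau$.

For $C_2$ large, each factor of $F_t(x)$ has second moment at most
$$1-\frac{2tf_t(x)}{n'}+\frac{Ct^2}{n'^2S_t^d}\le1-\frac{t}{Ln'}.$$
Hence $F_t(x)$ has second moment at most $e^{-t/(2L)}$, even with one factor omitted. The Efron–Stein inequality and Young's convolution inequality then give
$$\operatorname{Var}\int F_tu\lesssim n^{-1}t^2e^{-t/(2L)}\|u\|_2^2.$$
Minkowski's inequality in $t$ yields $\mathsf EF(x)^2\lesssim1$ and $\operatorname{Var}\int Fu\lesssim\|u\|_2^2/n$. The variance bound for $\mathbb M$ follows by conditioning on $F$. ∎

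The second lemma estimates a product by a function small enough to be truncated at negligible cost.

**Lemma 6.** *Let $u,u'$ be bounded in $C^s$, with $L^4$ norms $O(\eta)$. Let $\hat u,\hat u'$ be independent random signed measures with mean densities $u,u'$. Suppose that their integrals against any $\varphi$ have variance $O(\|\varphi\|_2^2/n)$. Then one can construct from them a function $\hat Q$ with*
$$\mathsf E\|\hat Q\|_2^2\lesssim\eta^4,\qquad[\hat Q-uu']\lesssim\eta^3.$$

*Proof.* Put $t_l=2^{-l}H$ and $H_l=2^{3l/2}H$. Let $l_*$ be the first index with $t_{l_*}\le T_2$, so that $H_{l_*}\asymp H^{1/4}$. Write $u_l=K_{t_l}u$ and $\hat u_l=K_{t_l}\hat u$, and likewise with primes. Set $P_l=u_lu_l'$ and $\hat P_l=\hat u_l\hat u_l'$, with $P_{-1}=\hat P_{-1}=0$. Define
$$\hat Q=\sum_{l=0}^{l_*}K_{H_l}(\hat P_l-\hat P_{l-1}).$$
We have $\mathsf E\hat P_l=P_l$. The Efron–Stein inequality for the two measures gives
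$$\operatorname{Var}\int\varphi\hat P_l\lesssim n^{-1}\int\varphi^2\{u_l^2+u_l'^2+(nt_l^d)^{-1}\}.\tag{16}$$

*Size.* Take $\varphi=K_{H_l}(x-\cdot)$ in (16) and integrate over $x$. The $l$th summand of $\hat Q$ has integrated variance
$$\lesssim(nH_l^d)^{-1}\{\eta^2+(nt_l^d)^{-1}\}\lesssim2^{-ld/2}\eta^4.$$
Also $\|P_0\|_2\lesssim\eta^2$, and $\|P_l-P_{l-1}\|_2\lesssim t_l^s\eta$ for $l\ge1$. Summing with Minkowski's inequality proves the first claim.

*Fluctuation.* Let $\|v\|_{C^s}\le1$. By (16) with $\varphi=K_{H_l}v$, the standard deviation of $\int\hat Qv$ is
$$\lesssim n^{-1/2}\{\eta\log n+(nT_2^d)^{-1/2}\}\lesssim\eta^3.$$
The last step uses $\eta^2\ge H^{2s}\ge n^{-1/3}$ and (1).

*Bias.* With $v_l=v-K_{H_l}v$,
$$\int(\mathsf E\hat Q-uu')v=\int(P_{l_*}-uu')v-\sum_{l=0}^{l_*}\int(P_l-P_{l-1})v_l.$$
The first term is $O(T_2^{2s})$ by (14). The term $l=0$ is $O(\eta^2H^s)$.

For $l\ge1$, write $P_l-P_{l-1}=Du_l'+D'u_{l-1}$, where $D=u_l-u_{l-1}$ and $D'=u_l'-u_{l-1}'$. The function $D$ has supremum norm $O(t_l^s)$ and no frequencies with $|\xi|\le1/(2t_l)$. With $K_*=K_{8t_l}$, it is therefore orthogonal to $(K_*u_l')(K_*v_l)$. Hence
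$$\Big|\int Du_l'v_l\Big|=\Big|\int D\{(u_l'-K_*u_l')v_l+(K_*u_l')(v_l-K_*v_l)\}\Big|\lesssim t_l^{2s}(H_l^s+\eta).$$
The term containing $D'$ has the same bound. Since $t_l^{2s}H_l^s=2^{-ls/2}H^{3s}$, the sum over $l$ is $O(\eta^3)$. ∎

### B.3 Proof of Theorem 3

*Expansion of the weight.* Fix $w=\pi_{\mathcal N}/\pi_{\mathcal D}$, and put $z=\hat\pi_{\mathcal N}/\hat\pi_{\mathcal D}$. Define the scores
$$\sigma(x,b)=\frac{\mathsf 1(b\in\mathcal N)}{\hat\pi_{\mathcal N}(x)}-\frac{\mathsf 1(b\in\mathcal D)}{\hat\pi_{\mathcal D}(x)},\qquad
\sigma'(x,b)=\frac{\mathsf 1(b\in\mathcal D)}{\hat\pi_{\mathcal D}(x)}-1.$$
Let $q_0=\sum_b\pi_b\sigma(\cdot,b)$ and $q=(1+\tau)q_0$. Define $q_0'$ and $q'$ in the same way from $\sigma'$. All four functions are bounded in $C^s$ and have $L^4$ norms $O(\eta)$.

We have $w/z=1+q_0/(1+q_0')$ and $1+q_0'\ge\epsilon$. Expanding the ratio and using $[\tau]\lesssim\bar r$ gives
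$$[w/z-(1+q-qq')]\lesssim\bar r+\eta^3.\tag{17}$$
For the two indirect weights, $\mathcal D=\mathcal A$. In that case $q'=0$ and the term $\eta^3$ is absent.

The score satisfies $-\nu\le\sigma\le1/\epsilon$, where $\nu$ equals $1/\epsilon-1$, $1$ and $1/\epsilon$ for the direct, indirect and random replacement weights. In these three cases take $J=\lfloor1/\epsilon\rfloor$, $2$ and $\lfloor1/\epsilon\rfloor+1$. Then $J>\nu$ and $J\ge2$. Put $T=T_J$.

*A nearly nonnegative kernel.* Let $\rho\in(0,1]$, let $\alpha$ be a small constant, and put $h=\alpha\sqrt\rho\,T$. With $I$ the identity operator, define
$$\mathcal E=(1-\rho)(I-B_h)+\rho(I-B_{\alpha T}),\qquad \Lambda=B_{\alpha T}+\rho^{-1}K_T\mathcal E.$$
Then
$$I-(1-\rho)B_h-\rho\Lambda=(I-K_T)\mathcal E.\tag{18}$$
A second-order Taylor expansion gives $\|(I-B_t)K_T\|_1\lesssim(t/T)^2$ and $\|(I-B_t)K_T\|_\infty\lesssim(t/T)^2T^{-d}$. Thus $\|\Lambda-B_{\alpha T}\|_1\le C\alpha^2$, uniformly in $\rho$. Also $\int\Lambda=1$.

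Let $\Lambda_\pm$ be the positive and negative parts of $\Lambda$. Fix $\alpha$ so small that $\int(\nu\Lambda_++\epsilon^{-1}\Lambda_-)\le J$, and let $G$ be the probability density proportional to this integrand. Then
$$G+J^{-1}t\Lambda\ge0\quad\text{for every }t\in[-\nu,1/\epsilon].\tag{19}$$
Both $G$ and $\Lambda$ are even, bounded in $L^1$, and of supremum norm $O(T^{-d})$.

*The product weight.* Take independent copies $\mathbb M_j$ of the measure in Lemma 5, and set
$$U_j(x)=\mathbb M_j\{G(x-\cdot)+J^{-1}\Lambda(x-\cdot)\sigma\},\qquad j=1,\dots,J.$$
By (19), $U_j\ge0$. Lemma 5 and (1) give
$$\mathsf EU_j=1+y,\qquad \mathsf EU_j(x)^2\lesssim(nT^d)^{-1},\qquad \operatorname{Var}\int\varphi U_j\lesssim\|\varphi\|_2^2/n,\tag{20}$$
where $y=G\tau+\Lambda q/J$ is bounded and $\|y\|_4\lesssim\eta$.

Let
$$Q=qq'+\frac{J-1}{2J}(\Lambda q)^2.$$
The measures $\varphi\mapsto\mathbb M(\varphi\sigma)$, $\varphi\mapsto\mathbb M(\varphi\sigma')$ and $\varphi\mapsto\mathbb M((\Lambda\varphi)\sigma)$ have mean densities $q$, $q'$ and $\Lambda q$. They satisfy the variance condition of Lemma 6. Applying that lemma twice, with four fresh copies of $\mathbb M$, gives $\hat Q$ with $\mathsf E\|\hat Q\|_2^2\lesssim\eta^4$ and $[\hat Q-Q]\lesssim\eta^3$.

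Let $\tilde Q$ be $\hat Q$ truncated to $[-1,1]$, and define
$$V=(1-\tilde Q)\prod_{j=1}^JU_j\ \ge0.$$
We claim that
$$\mathsf E\|V\|_2^2\lesssim nr_J^2,\qquad [V-(1+\Lambda q-qq')]\lesssim r_J+\bar r+\eta^3.\tag{21}$$

The first bound follows from (20), independence and (1). For the second, condition on $\hat Q$ and let $\|v\|_{C^s}\le1$. By (20) and the Efron–Stein inequality, $\int Vv$ has conditional variance $O(n^{-1}(nT^d)^{1-J})$, which is $O(r_J^2)$. Since $|\tilde Q-\hat Q|\le\hat Q^2$, the conditional mean of $V$ is
$$(1-\tilde Q)(1+y)^J=1+Jy+\binom J2y^2-\hat Q+O(|y|^3+|y\hat Q|+\hat Q^2).$$
The remainder has expected $L^1$ norm $O(\eta^3)$. The terms of $Jy+\binom J2y^2$ that contain $G\tau$ are products of $G\tau$ with functions bounded in $C^s$, so they contribute $O(\bar r)$. What remains is
$$1+\Lambda q+\frac{J-1}{2J}(\Lambda q)^2-\hat Q=1+\Lambda q-qq'-(\hat Q-Q).$$
This proves (21).

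*Direct standardization and random replacement.* Take $\rho=1$ and $\hat W=zV$. By (14) and (18), $[q-\Lambda q]\lesssim T^{2s}=r_J$. Combine this with (17) and (21). Since $\eta^3$ has unconditional mean $O(r_2)$ and $r_2\le r_J$, condition (15) holds with $r=r_J+\bar r$.

*Indirect standardization.* Here $1+\sigma\ge0$. With one more copy of $\mathbb M$, define
$$U_0(x)=\mathbb M_0\{B_h(x-\cdot)(1+\sigma)\}\ge0.$$
For any $h$ with $nh^d\le1$, Lemma 5 gives
$$[U_0-(1+B_hq)]\lesssim\bar r+n^{-1/2},\qquad \mathsf E\|U_0\|_2^2\lesssim(nh^d)^{-1}.\tag{22}$$

If $s\le1$, take $h=T_1$ and $\hat W=zU_0$. By the symmetry of $B_h$,
$$\int(q-B_hq)v=\tfrac12\iint B_h(t)\{q(x+t)-q(x)\}\{v(x+t)-v(x)\}\,dt\,dx=O(h^{2s}).$$
Together with (17) and (22), this gives (15) with $r=r_1+\bar r$.

If $s>1$, take $\rho=(nT_2^d)^{2/(d+4)}$, $h=\alpha\sqrt\rho\,T_2$, and
$$\hat W=z\{(1-\rho)U_0+\rho V\}\ge0.$$
The Fourier multiplier of $(I-K_T)\mathcal E$ vanishes for $|\xi|\le1/T$ and is $O(\rho T^2|\xi|^2)$ elsewhere. By (14), the squared Fourier coefficients of a function bounded in $C^s$ sum to $O(t^{2s})$ over $|\xi|>1/t$. Applying the Cauchy–Schwarz inequality on dyadic shells gives
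$$[(I-K_T)\mathcal Eq]\lesssim\rho T^2\sum_{l\ge0}(2^l/T)^{2-2s}\lesssim\rho r_2.$$
By (1) and the choice of $\rho$,
$$(nh^d)^{-1}\asymp n(\rho r_2)^2\gtrsim1.$$
Equations (17), (18), (21) and (22) now give (15) with $r=\rho r_2+\bar r$. By (2), this is the stated rate. ∎

### B.4 Proof of Proposition 2

For the upper bound over $\mathcal M$, replace $\mathbb M$ by the measure $\mathbb M'(\varphi)=n'^{-1}\sum_i\varphi(X_i,A_i)/\hat f(X_i)$. On separate folds, form
$$\hat u(\varphi)=\mathbb M'(\varphi\sigma),\qquad \hat u'(\varphi)=\mathbb M'\{\varphi(1+\sigma')\}-\int\varphi.$$
Their mean densities are $u=fq_0/\hat f$ and $u'=f(1+q_0')/\hat f-1$, and $w/z=1+u/(1+u')$. Lemma 6 provides an estimator $\hat Q$ of $uu'$. By (14), the signed weight $\hat W=z(1+K_{T_2}\hat u-\hat Q)$ satisfies (15) with $r=r_2$.

For the indirect weights under $\mathcal M_{\mathsf{unif}}$, the kernel estimator
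$$\hat W(x)=n'^{-1}\sum_iK_{T_1}(x-X_i)\mathsf 1(A_i\in\mathcal N)$$
satisfies (15) with $r=r_1$, by (1) and (14).

For the lower bound, use the uniform specification of Appendix A with $T=1/\lceil2/T_1\rceil$ and $\rho=u_c-\kappa>0$. In a cell with one point, (8) has no remainder and $\beta_i=\rho$ at an active point. The two conditional outcome laws therefore coincide. By (12), all other cells contribute at most $C\alpha^4$ to the expected divergence. The testing argument of Appendix A.2 now applies without monotonicity and gives the order $\delta^2\asymp r_1$. ∎
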